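# Relaxed Broximal Steps: No Distance Decrease, but Acceleration at a Price of $\rho^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broximal Gradient Descent (BroxGD) minimizes a linear function exactly over the intersection of the constraint set and a ball. A relaxed local oracle must reach the same linear value, but may answer from a ball that is $\rho\ge1$ times larger. We determine what exactness is worth. For every $\rho>1$, no fixed number of relaxed calls guarantees a feasible point closer to the solution than the starting point, even when one exact call does. For the objective value, relaxation costs only a factor of order $\rho^2$ in the number of calls. For $L$-smooth convex objectives, initial distance $R$ and diameter $D\in[R,\infty]$, the minimax error after $K$ calls is
$$
\Theta\left(\frac LK\min\left\{D^2,\ \frac{\rho^4R^2}{K+\rho^2}\right\}\right),
$$
with absolute constants. We also settle the strongly convex and Lipschitz cases. All lower bounds hold for randomized methods that know the objective.

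## 1 Introduction

We consider the problem
$$
\min_{x\in\mathcal X}f(x),\tag{1}
$$
where $f:\mathbb R^d\to\mathbb R$ is convex and the closed convex set $\mathcal X$ is known only through an oracle. We write $\mathbb B(c,t)$ for the closed Euclidean ball with center $c$ and radius $t$. Three linear oracles are relevant.

**(i) Global oracle.** Given $g$, it returns a minimizer of $\langle g,\cdot\rangle$ over $\mathcal X$. This is the oracle of Frank and Wolfe (1956).

**(ii) Exact local oracle.** Given also a center $c\in\mathcal X$ and a radius $t>0$, it returns a minimizer over $\mathcal X\cap\mathbb B(c,t)$ (Ferris and Zavriev, 1996).

**(iii) Relaxed local oracle.** For a fixed $\rho\ge1$, it returns any $p$ with
$$
p\in\mathcal X,\qquad \|p-c\|\le\rho t,\qquad \langle g,p\rangle\le\langle g,z\rangle\quad\forall z\in\mathcal X\cap\mathbb B(c,t).\tag{2}
$$
Garber and Hazan (2016) introduced this oracle and implemented it on polytopes with one global call. The case $\rho=1$ is (ii).

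### 1.1 From exact to relaxed steps

BroxGD (Richtárik et al., 2026) calls the exact oracle with $c=x_k$ and $g=\nabla f(x_k)$, and moves to the answer. Theorem 3.1 of that paper shows that, for a minimizer $x_\star$,
$$
0<t\le\frac{\langle\nabla f(x_k),x_k-x_\star\rangle}{\|\nabla f(x_k)\|}
\quad\Longrightarrow\quad
\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-t^2.\tag{3}
$$
Such radii are called Type-I admissible. Distance decrease is the mechanism behind their best-iterate rate $LR^2/(2K)$, which does not involve the diameter of $\mathcal X$.

Their Proposition B.1 shows that a single relaxed step can increase the distance, however it is damped. That example concerns one step of one method, and it suggests a broader question.

> *What does exactness buy when the method is arbitrary? Can more relaxed calls restore the distance decrease, and how many does it take to match the best rates of the exact oracle?*

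We show that no bounded number of calls restores the distance decrease. The rates are recovered with $\Theta(\rho^2)$ times as many calls.

### 1.2 An accelerated method for the relaxed oracle

Our method accumulates gradients in an unconstrained point $q_k$ and uses the oracle to follow the projection of $q_k$ onto $\mathcal X$. It has two subroutines.

**$\mathrm{FW}(\psi,c,t,m)$.** Set $w_0=c$. For $j=0,\dots,m-1$, let $p_j$ be the answer (2) for center $c$, radius $t$ and $g=\nabla\psi(w_j)$, and set $w_{j+1}=w_j+\frac2{j+2}(p_j-w_j)$. Return $w_m$.

**$\mathrm{Track}(q,c,r)$.** Let $\psi=\frac12\|\cdot-q\|^2$ and $m=\lfloor256\rho^2\rfloor$.

1. For $t=4r,16r,64r,\dots$, compute $w=\mathrm{FW}(\psi,c,t,m)$, and stop at the first $t$ with $\|w-c\|\le t/2$.
2. While $t>4r$, set $t\leftarrow t/4$ and then $w\leftarrow\mathrm{FW}(\psi,w,t,m)$.
3. Return $w$.

> **Algorithm 1** (acceleration with a relaxed local oracle)
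>
> **Input:** $x_0\in\mathcal X$, constants $L,R,\rho$, horizon $N$.
>
> Set $z_0=q_0=x_0$ and $r=R/\sqrt{2N}$. For $k=1,\dots,N$:
>
> 1. $y_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}z_{k-1}$
> 2. $q_k=q_{k-1}-\frac{k}{8L}\nabla f(y_k)$
> 3. $z_k=\mathrm{Track}(q_k,z_{k-1},r)$
> 4. $x_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}z_k$
>
> **Output:** $x_N$.

Every center and every gradient query is a convex combination of $x_0$ and earlier answers, and is therefore feasible.

### 1.3 Related work

With the global oracle, the optimal error on a set of diameter $D$ is of order $LD^2/K$ (Jaggi, 2013; Lan, 2013). With the relaxed oracle, Garber and Hazan (2016) minimize a smooth strongly convex function of condition number $\kappa$ in $O(\rho^2\kappa\log(1/\varepsilon))$ calls.

Later work on BroxGD interprets the exact step as a projection and proves unaccelerated Hölder rates (Richtárik and Mahran, 2026). It also covers composite objectives (Qian and Richtárik, 2026) and general norms (Richtárik and Qian, 2026). Richtárik and Tovmasyan (2026) view Frank–Wolfe as an approximate BroxGD step, and refine that step on polytopes until the distance argument applies again. We know of no earlier lower bound for oracle (2) that captures the joint dependence on $\rho$ and the accuracy.

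### 1.4 Closely related work

The outer loop of Algorithm 1 is accelerated dual averaging (Nesterov, 2005; Tseng, 2008). Solving accelerated subproblems by Frank–Wolfe steps is the sliding idea of Lan and Zhou (2016), developed further for polytopes by Garber (2025). Following a regularized leader with a local oracle appears in the online algorithm of Garber and Hazan (2016).

Using their linearly convergent solver inside an inexact accelerated method (Schmidt et al., 2011) gives our accelerated upper bounds up to a logarithmic factor. Algorithm 1 removes this factor, which is needed to match the lower bounds.

Garber (2026) proves that a different relaxation, the weak proximal oracle, does not permit acceleration. We borrow the pattern of his hard simplex: each vertex is a cumulative sum plus a private direction, so that all unrevealed vertices look alike. We add an inequality that keeps the answers within distance $\rho t$ for every center and radius, and a thickening of the vertices that handles randomized methods with no logarithmic loss. Hiding directions by random rotations is standard (Woodworth and Srebro, 2016), as is enforcing an order by decreasing offsets (Nemirovski, 1994).

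## 2 Summary of contributions

**Table 1.** Local-oracle calls needed for a small error $\varepsilon$ on possibly unbounded sets. Here $\kappa=L/\mu$. The last column does not count access to $f$.

| Regime | BroxGD, $\rho=1$ | Garber and Hazan | This paper |
|---|---|---|---|
| $L$-smooth, convex | $O(LR^2/\varepsilon)$ | — | $\Theta(\rho^2\sqrt{LR^2/\varepsilon})$ |
| $L$-smooth, $\mu$-strongly convex, $\rho^2\sqrt\kappa\ge2$ | $O(\kappa\log\frac1\varepsilon)$ | $O(\rho^2\kappa\log\frac1\varepsilon)$ | $\Theta(\rho^2\sqrt\kappa\log\frac{\mu R^2}\varepsilon)$ |
| $G$-Lipschitz, convex | $O(G^2R^2/\varepsilon^2)$ | — | $\Theta(\rho^2GR/\varepsilon)$ |

▷ **Distance decrease requires exactness.** For every $\rho>1$ and every call budget, there is a problem on which any feasible move a method can find leads away from the solution (Theorem 3.1).

▷ **Acceleration survives relaxation.** Algorithm 1 attains the rate $O(LR^2/N^2)$ with $N$ gradients and $O(\rho^2N)$ calls, with no dependence on the diameter (Theorem 3.2).

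▷ **The full minimax curve.** We match upper and lower bounds in all of $K,\rho,L,R,D$ (Theorem 3.3). When $R=D$, a relaxed oracle gives no worst-case advantage over a global one during the first $\rho^4$ calls, up to constants.

▷ **The optimal linear rate.** In the bound of Garber and Hazan, $\kappa$ can be replaced by $\sqrt\kappa$, and the factor $\rho^2$ cannot be reduced (Theorem 3.4).

## 3 Theory

**Assumption 3.1.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, contains $x_0$, and has diameter at most $D$. The function $f:\mathbb R^d\to\mathbb R$ is convex, and (1) has a minimizer $x_\star$ with $\|x_0-x_\star\|\le R$. Here $0<R\le D\le\infty$ and $R$ is finite. We write $f_\star=f(x_\star)$.

A *$K$-call method* receives $x_0$, the problem constants and a complete description of $f$. It may use randomness and arbitrary measurable computations. It learns about $\mathcal X$ through at most $K$ oracle calls and outputs a point $\hat x$.

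The oracle may give any answer satisfying (2), and its choice may depend on the index of the call. A call with an infeasible center returns "infeasible". The *error* is $f(\hat x)-f_\star$ if $\hat x\in\mathcal X$, and $+\infty$ otherwise.

For a class of objectives, the *minimax error* $\mathcal E_K$ is the infimum, over $K$-call methods, of the worst expected error over all dimensions, problems and oracles.

### 3.1 The distance decrease cannot be restored

**Theorem 3.1 (No distance decrease).** For every $\rho>1$ there is $\Gamma>1$ with the following property. Fix $K\ge1$, $\zeta\in(0,1)$ and a $K$-call method. Then there are a compact convex set $\mathcal X$, a point $x_0\in\mathcal X$, an oracle (2), and a $1$-smooth convex quadratic $f$ with a unique constrained minimizer $x_\star$, such that:

(i) the radius $t=1$ is Type-I admissible at $x_0$, and $\|x_0-x_\star\|\le2\Gamma^{K+1}$;

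(ii) with probability at least $1-\zeta$, either $\hat x\notin\mathcal X$ or
$$
\|\hat x-x_\star\|^2\ge\|x_0-x_\star\|^2+\|\hat x-x_0\|^2.
$$

By (3), one exact step on this problem reduces the squared distance by at least $1$. Part (i) also quantifies the obstruction. For fixed $\rho>1$, replacing one admissible exact step by any distance-decreasing step takes $\Omega(\log(R/t))$ relaxed calls in the worst case. The proof is in Appendix C.1.

### 3.2 Acceleration with a fixed oracle budget

**Theorem 3.2 (Accelerated rate).** Let Assumption 3.1 hold and let $f$ be $L$-smooth. For every oracle (2), Algorithm 1 uses $N$ gradients and at most $2816\rho^2N$ calls, and
$$
f(x_N)-f_\star\le\frac{16LR^2}{N(N+1)}.
$$

Two facts explain why no logarithm appears. First, dual averaging needs only accuracy $r^2/2$ in the *value* of each projection problem, and these errors sum to $O(R^2)$. Second, the points $z_k$ move by $O(r)$ per iteration on average. A typical warm start is therefore within a constant factor of the required distance. Appendix A contains the proof.

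### 3.3 The minimax rate

Define $\sigma_K>0$ by
$$
\sigma_K^2=\frac1K\min\left\{D^2,\ \frac{\rho^4R^2}{K+\rho^2}\right\}.\tag{4}
$$

**Theorem 3.3 (Minimax error).** There is an absolute constant $C$ such that the following holds under Assumption 3.1, for all $K\ge1$ and $\rho\ge1$.

(i) **Smooth objectives.** For $L$-smooth convex $f$,
$$
\tfrac1{512}L\sigma_K^2\le\mathcal E_K\le CL\sigma_K^2.
$$

(ii) **Lipschitz objectives.** For $G$-Lipschitz convex $f$,
$$
\tfrac1{23}G\min\{R,\sigma_K\}\le\mathcal E_K\le CG\min\{R,\sigma_K\}.
$$

For $\varepsilon\le LR^2$, the number of calls needed in the smooth case is thus
$$
\Theta\Bigl(\min\bigl\{\rho^2\sqrt{LR^2/\varepsilon},\ LD^2/\varepsilon\bigr\}\Bigr).
$$
No method improves on the better of Algorithm 1 and Frank–Wolfe by more than a constant factor. If $R=D$ and $K\le\rho^4$, then $\sigma_K^2\ge D^2/(2K)$, which is the plateau described in Section 2.

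The lower bound has a simple picture. The hard set is a thickened simplex, and each call reveals one vertex. Consecutive vertices advance by about $\eta$ in a new direction, and each has a private component of length $s\eta$ that the objective penalizes.

The unrevealed part of any average of hidden vertices has squared length at least of order $s\eta^2$. For the next vertex alone, it has squared length of order $s^2\eta^2$. The oracle may therefore substitute the next vertex for any such average as long as $s\lesssim\rho^2$. For $K\ge\rho^2$ we take $\eta^2\approx R^2/K$, and averaging $K$ private components leaves an error of order $Ls^2\eta^2/K\approx\rho^4LR^2/K^2$. Appendices B and C.2 give the full argument.

### 3.4 Linear convergence

Put
$$
s_\rho=\rho^2+\sqrt{\rho^4-1}\in[\rho^2,2\rho^2).
$$

**Theorem 3.4 (Strongly convex objectives).** Let Assumption 3.1 hold with $D=\infty$. Consider $L$-smooth, $\mu$-strongly convex objectives, and let $\kappa=L/\mu$.

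(i) For $0<\varepsilon\le\mu R^2/8$, restarting Algorithm 1 reaches error $\varepsilon$ with $O(\sqrt\kappa\log\frac{\mu R^2}\varepsilon)$ gradients and $O(\rho^2\sqrt\kappa\log\frac{\mu R^2}\varepsilon)$ calls.

(ii) For every $K\ge1$,
$$
\mathcal E_K\ge\frac{\mu R^2}4\left(\frac{s_\rho\sqrt\kappa-1}{s_\rho\sqrt\kappa+1}\right)^{2K}.
$$
Consequently, the number of calls in (i) is optimal up to an absolute constant whenever $\rho^2\sqrt\kappa\ge2$.

The rate in (ii) is that of the classical first-order lower bound, with the condition number multiplied by $s_\rho^2$. The proof is in Appendix C.3.

### 3.5 Scope

The upper bounds apply to every implementation of (2), including that of Garber and Hazan. The lower bounds concern the oracle abstraction in high dimension. They do not exclude faster methods that exploit a small dimension or a particular implementation. The absolute constants are large and have not been optimized, and we make no claim about running time.

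## 4 Conclusions

The distance decrease of BroxGD depends on exactness: for every $\rho>1$, no bounded number of calls recovers it. Diameter-free and accelerated rates hold for every $\rho$, and relaxation multiplies their optimal cost by $\Theta(\rho^2)$. The exact minimax constant and the complexity in a fixed dimension remain open.

## References

- M. C. Ferris and S. K. Zavriev. The linear convergence of a successive linear programming algorithm. Technical report, University of Wisconsin–Madison, 1996.
- M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
- D. Garber. Accelerated Frank–Wolfe algorithms: complementarity conditions and sparsity. arXiv preprint, 2025.
- D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
- D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization*, 2016.
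- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
- G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 2016.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.
- X. Qian and P. Richtárik. Broximal gradient descent: a generalization beyond the constraints. arXiv:2611.39762, 2026.
- P. Richtárik, K. Gruntkowska and H. Li. Broximal gradient descent: a projection-free sister of projected gradient descent. arXiv:2605.08850, 2026.
- P. Richtárik and A. Mahran. Local LMO is secretly a projection method! arXiv:2609.33383, 2026.
- P. Richtárik and X. Qian. Broximal gradient descent in general norms: convergence without Fejér monotonicity. arXiv:2611.24645, 2026.
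- P. Richtárik and Z. Tovmasyan. Frank–Wolfe is approximate broximal gradient descent. arXiv:2611.02942, 2026.
- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. *NeurIPS*, 2020.
- P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

# Appendix

## A Analysis of Algorithm 1

### A.1 The two subroutines

The first lemma is the usual Frank–Wolfe estimate with a local comparator.

**Lemma A.1 (Local Frank–Wolfe).** Let $\psi$ be convex and $L_\psi$-smooth, and let $m\ge1$. Then $w_m=\mathrm{FW}(\psi,c,t,m)$ is feasible and
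$$
\psi(w_m)-\min_{\mathcal X\cap\mathbb B(c,t)}\psi\le\frac{2L_\psi\min\{2\rho t,D\}^2}{m+2}.
$$

*Proof.* Let $w^\circ$ attain the minimum. Put $e_j=\psi(w_j)-\psi(w^\circ)$ and $M=L_\psi\min\{2\rho t,D\}^2$. By (2) and convexity,
$$
\langle\nabla\psi(w_j),p_j-w_j\rangle\le\langle\nabla\psi(w_j),w^\circ-w_j\rangle\le-e_j.
$$
All $w_j$ and $p_j$ lie in $\mathcal X\cap\mathbb B(c,\rho t)$, so smoothness gives
$$
e_{j+1}\le\frac j{j+2}e_j+\frac{2M}{(j+2)^2}.
$$
Hence $e_1\le M/2$. Induction, using $(j+1)(j+3)\le(j+2)^2$, gives $e_m\le2M/(m+2)$. ∎

**Lemma A.2 (Tracking).** Let $\psi=\frac12\|\cdot-q\|^2$, and let $\hat z$ minimize $\psi$ over $\mathcal X$. Then $\mathrm{Track}(q,c,r)$ returns $w\in\mathcal X$ with $\psi(w)-\psi(\hat z)\le r^2/2$. It runs $\mathrm{FW}$ at most $1+2\|c-\hat z\|/r$ times.

*Proof.* By Lemma A.1, a run with radius $t$ has error at most $t^2/32$ relative to the minimizer $w^\circ$ over its ball.

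**Step 1: A passed test is a certificate.** Suppose $\|w-c\|\le t/2$. Then $w\in\mathcal X\cap\mathbb B(c,t)$, and strong convexity gives $\|w-w^\circ\|\le t/4$. So $w^\circ$ lies in the interior of the ball, and convexity implies $w^\circ=\hat z$. Thus
$$
\psi(w)-\psi(\hat z)\le t^2/32.\tag{5}
$$

**Step 2: Shrinking preserves (5).** Inequality (5) implies $\|w-\hat z\|\le t/4$. The next ball therefore contains $\hat z$, and (5) holds again for the new $w$ and $t$. At $t=4r$, it is the claimed accuracy.

**Step 3: Counting the runs.** If $\|c-\hat z\|\le t/4$, then $w^\circ=\hat z$ and $\|w-\hat z\|\le t/4$, so the test passes. Hence the first phase terminates. If it has $j$ failed tests, there are $2j+1$ runs in total. For $j\ge1$, the last failure has $t=4^jr$, so $\|c-\hat z\|>4^{j-1}r\ge jr$. ∎

### A.2 Proof of Theorem 3.2

Put $\gamma_k=k/(8L)$ and $A_k=\sum_{i\le k}\gamma_i=k(k+1)/(16L)$, so that $\gamma_k/A_k=2/(k+1)$. Define
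$$
l_k(w)=f(y_k)+\langle\nabla f(y_k),w-y_k\rangle,\qquad
\psi_k(w)=\tfrac12\|w-x_0\|^2+\sum_{i\le k}\gamma_il_i(w).
$$
The function $\psi_k$ differs from $\frac12\|\cdot-q_k\|^2$ by a constant. Let $\hat z_k$ and $\psi_k^\star$ be its minimizer and minimum over $\mathcal X$. Lemma A.2 gives
$$
\psi_k(z_k)\le\psi_k^\star+r^2/2,\qquad\|z_k-\hat z_k\|\le r.\tag{6}
$$
This also holds for $k=0$, where $\psi_0^\star=0$. Write $d_k=\|z_k-z_{k-1}\|$.

**Step 1: One iteration.** We have $x_k-y_k=\frac{\gamma_k}{A_k}(z_k-z_{k-1})$ and $L\gamma_k^2/(2A_k)\le1/8$. Smoothness and $l_k\le f$ give
$$
A_kf(x_k)\le A_kl_k(x_k)+\tfrac18d_k^2\le A_{k-1}f(x_{k-1})+\gamma_kl_k(z_k)+\tfrac18d_k^2.
$$
By (6), $d_k^2\le2\|z_k-\hat z_{k-1}\|^2+2r^2$. Together with strong convexity of $\psi_{k-1}$, this yields
$$
\begin{aligned}
\gamma_kl_k(z_k)&=\psi_k(z_k)-\psi_{k-1}(z_k)\\
&\le\psi_k^\star+\tfrac12r^2-\psi_{k-1}^\star-\tfrac12\|z_k-\hat z_{k-1}\|^2\\
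&\le\psi_k^\star-\psi_{k-1}^\star+r^2-\tfrac14d_k^2.
\end{aligned}
$$

**Step 2: Summation.** We have $\psi_N^\star\le\psi_N(x_\star)\le R^2/2+A_Nf_\star$ and $Nr^2=R^2/2$. Summing Step 1 gives
$$
A_N\bigl(f(x_N)-f_\star\bigr)+\frac18\sum_{k=1}^Nd_k^2\le R^2.\tag{7}
$$
This proves the rate.

**Step 3: Oracle calls.** Since $x_N$ is feasible, (7) gives $\sum_kd_k^2\le8R^2$. By Cauchy–Schwarz, $\sum_kd_k\le\sqrt{8N}R=4Nr$. Also $\|z_{k-1}-\hat z_k\|\le d_k+r$ by (6). Lemma A.2 therefore bounds the total number of runs by $N+10N=11N$. Each run makes at most $256\rho^2$ calls. ∎

## B Shared geometric tools for the lower bounds

### B.1 Thickened chains

Fix $K\ge1$ and put $n=K+1$. We work in the orthogonal sum $\mathbb Re\oplus U\oplus V$, where $\|e\|=1$ and $\dim U=\dim V=n\ell$ for a large integer $\ell$. Write $x=x^0e+x^U+x^V$. The starting point is always the origin.

Draw independent, uniformly random orthonormal bases of $U$ and $V$, and split each into $n$ groups of $\ell$ vectors. *Block $k$* consists of the two $k$-th groups. Let $u_k\in U$ and $v_k\in V$ be their first vectors, and let $J_k$ be the span of the other $2\ell-2$ vectors of the block.

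A *chain* consists of a number $h>0$ and vectors $\alpha_k,\beta_k\in\operatorname{span}\{u_k,v_k\}$ for $1\le k\le n$, with $\alpha_k\ne0$ and $\beta_n=0$. Their coefficients are nonrandom and do not depend on $\ell$. The vertices of the chain are
$$
a_0=0,\qquad a_k=he+\sum_{1\le i<k}\beta_i+\alpha_k\quad(1\le k\le n).
$$
For a probability vector $(\lambda_0,\dots,\lambda_n)$, put $T_k=\sum_{j\ge k}\lambda_j$. Then
$$
\sum_j\lambda_ja_j=hT_1e+\sum_{k=1}^n(\lambda_k\alpha_k+T_{k+1}\beta_k).
$$
Let $S_k=\sum_{j\ge k}\|\lambda_j\alpha_j+T_{j+1}\beta_j\|^2$ be the squared length of the part in blocks $k,\dots,n$. We call the chain *$\rho$-hiding* if, for some $\delta>0$,
$$
\rho^2S_k\ge T_k^2\|\alpha_k\|^2+\delta^2(T_k^2-\lambda_k^2)
\qquad\text{for all }\lambda\text{ and }1\le k\le K.\tag{8}
$$
This inequality holds automatically for $k=n$, and it persists when $\delta$ is decreased.

Given such a $\delta$, let $\delta_k=\delta(n-k)/n$ and define
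$$
C_0=\{0\},\qquad C_k=\{a_k+\xi:\xi\in J_k,\ \|\xi\|\le\delta_k\},\qquad
\mathcal X_k=\operatorname{conv}(C_0\cup\dots\cup C_k).
$$
The feasible set is $\mathcal X=\mathcal X_n$. Note that $C_n=\{a_n\}$, and that $\mathcal X_k$ depends only on blocks $1,\dots,k$. Every $x\in\mathcal X$ can be written as
$$
x=\sum_j\lambda_j(a_j+\xi_j),\qquad a_j+\xi_j\in C_j.\tag{9}
$$

**Lemma B.1 (One call reveals one block).** Fix a $\rho$-hiding chain and $\zeta\in(0,1)$. For all sufficiently large $\ell$, the following holds. Let $f$ be any objective that does not depend on the random bases, and fix a $K$-call method. Then there are a choice of bases and an oracle (2) for $\mathcal X$ such that, with probability at least $1-\zeta$, the output is infeasible or lies in $\mathcal X_K$.

*Proof.* Let $W$ bound the norm of every point of $\mathcal X$. It can be chosen independently of $\ell$ and the bases. Fix $\epsilon>0$ with
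$$
\epsilon\rho W<\min_k\|\alpha_k\|,\qquad2\epsilon(W+\delta)\le\delta n^{-3/2}.\tag{10}
$$
We use three families of orthogonal projectors:

- $Q_k$ projects onto the span of blocks $k,\dots,n$;
- $P_k$ projects onto $\operatorname{span}\{u_j,v_j:j\ge k\}$;
- $\Pi_j$ projects onto $J_j$.

Call a vector $g$ *$k$-typical* if
$$
\|P_kg\|\le\epsilon\|Q_kg\|
\quad\text{and}\quad
\left|\|\Pi_jg\|-\frac{\|Q_kg\|}{\sqrt{n-k+1}}\right|\le\epsilon\|Q_kg\|\quad\text{for all }j\ge k.
$$

**Step 1: Vectors chosen before block $k$ is revealed are typical.** Suppose $g$ is determined by blocks $1,\dots,k-1$ and the method's randomness, and condition on these. Then $Q_kg$ is fixed. If it is zero, $g$ is $k$-typical.

Otherwise, consider the coordinates of the $U$-part of $Q_kg$ in the remaining basis vectors. They are uniformly distributed on a sphere in $\mathbb R^{(n-k+1)\ell}$, and the same holds for the $V$-part. For a uniform unit vector in $\mathbb R^b$, the sum of squares of $i$ given coordinates has mean $i/b$ and variance at most $1/b$. By Chebyshev's inequality, as $\ell\to\infty$,
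$$
\frac{\|P_kg\|^2}{\|Q_kg\|^2}\to0,\qquad
\frac{\|\Pi_jg\|^2}{\|Q_kg\|^2}\to\frac1{n-k+1}
$$
in probability, uniformly in $g$. Take $\ell$ so large that every such $g$ is $k$-typical with probability at least $1-\zeta/(2K+1)$.

**Step 2: A $k$-typical point of $\mathcal X$ lies in $\mathcal X_{k-1}$.** Write the point $x$ as in (9). Since $Q_k$ vanishes on $C_j$ for $j<k$, we have $\|Q_kx\|\le WT_k$. By (8),
$$
T_k\|\alpha_k\|\le\rho\sqrt{S_k}=\rho\|P_kx\|\le\epsilon\rho WT_k.
$$
Now (10) forces $T_k=0$.

**Step 3: Later vertices can be replaced.** Let $k\le K$, let $c\in\mathcal X_{k-1}$, and let $g$ be $k$-typical. We claim that for every $x\in\mathcal X$ there is $x'\in\mathcal X_k$ with
$$
\langle g,x'\rangle\le\langle g,x\rangle,\qquad\|x'-c\|\le\rho\|x-c\|.\tag{11}
$$
Let $a_k+\xi'$ minimize $\langle g,\cdot\rangle$ over $C_k$. Write $x$ as in (9), and set
$$
x'=\sum_{j\le k}\lambda_j(a_j+\xi_j)+T_{k+1}(a_k+\xi')\in\mathcal X_k.
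$$
For $j>k$, the vector $a_j-a_k$ lies in the range of $P_k$, and $\delta_k-\delta_j\ge\delta/n$. Typicality and (10) give
$$
\begin{aligned}
\langle g,a_j+\xi_j-a_k-\xi'\rangle
&\ge-2W\|P_kg\|-\delta_j\|\Pi_jg\|+\delta_k\|\Pi_kg\|\\
&\ge\bigl(\delta n^{-3/2}-2\epsilon\delta-2\epsilon W\bigr)\|Q_kg\|\ge0.
\end{aligned}
$$
This proves the first inequality in (11).

All points of $C_k,\dots,C_n$ have the same image under $I-Q_k$. Hence $(I-Q_k)x'=(I-Q_k)x$. Since $Q_kc=0$, it remains to show that $\|Q_kx'\|\le\rho\|Q_kx\|$. Using (8),
$$
\begin{aligned}
\|Q_kx'\|^2&=T_k^2\|\alpha_k\|^2+\|\lambda_k\xi_k+T_{k+1}\xi'\|^2\\
&\le T_k^2\|\alpha_k\|^2+\delta^2(T_k^2-\lambda_k^2)+\lambda_k^2\|\xi_k\|^2\\
&\le\rho^2\bigl(S_k+\lambda_k^2\|\xi_k\|^2\bigr)\le\rho^2\|Q_kx\|^2.
\end{aligned}
$$

**Step 4: The oracle.** Define the *truncated answer* to the $k$-th call $(c,g,t)$ as follows. If $c\notin\mathcal X_{k-1}$, it is "infeasible". Otherwise it is the minimizer of $\langle g,\cdot\rangle$ over $\mathcal X_k\cap\mathbb B(c,\rho t)$ that is nearest to $c$. By Steps 2 and 3, this answer is valid for $\mathcal X$ whenever $c$ and $g$ are $k$-typical.

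Run the method with truncated answers. Its $k$-th query depends only on its randomness and on blocks $1,\dots,k-1$. Its output depends only on its randomness and on blocks $1,\dots,K$. By Step 1 and a union bound, the following event has probability at least $1-\zeta$: the $k$-th center and direction are $k$-typical for every $k$, and the output is $n$-typical.

The actual oracle gives the truncated answer when it is valid for $\mathcal X$, and otherwise answers as an exact oracle would. On the event above, the two runs coincide. By Step 2, a feasible output then lies in $\mathcal X_K$. Averaging over the bases gives one fixed choice with the required probability. ∎

### B.2 Two hiding chains

**Lemma B.2 (Uniform chain).** Let $\eta,\omega>0$, $0<s<s_\rho$ and $\omega^2\ge2s\eta^2$. For any $h>0$, the chain
$$
\alpha_k=\eta(u_k+sv_k),\quad\beta_k=2\eta u_k\quad(k\le K),\qquad\alpha_n=\omega u_n
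$$
is $\rho$-hiding.

*Proof.* For $k\le K$, we have $\|\alpha_k\|^2=\eta^2(1+s^2)$ and
$$
\lambda_k\alpha_k+T_{k+1}\beta_k=\eta(T_k+T_{k+1})u_k+s\eta(T_k-T_{k+1})v_k.\tag{12}
$$

**Case 1: $s<1$.** Keep only the first term of $S_k$. Since $(T_k+T_{k+1})^2-T_k^2\ge T_k^2-\lambda_k^2$, we get
$$
S_k-T_k^2\|\alpha_k\|^2\ge\eta^2(1-s^2)(T_k^2-\lambda_k^2).
$$
So (8) holds with $\delta^2=\eta^2(1-s^2)$.

**Case 2: $1\le s<s_\rho$.** By the arithmetic–geometric mean inequality, the squared length of (12) is at least $2s\eta^2(T_k^2-T_{k+1}^2)$. These terms telescope:
$$
S_k\ge2s\eta^2(T_k^2-T_n^2)+\omega^2T_n^2\ge2s\eta^2T_k^2.
$$
The roots of $s^2-2\rho^2s+1$ are $s_\rho$ and $1/s_\rho$, and $s$ lies strictly between them. So (8) holds with $\delta^2=\eta^2(2\rho^2s-1-s^2)>0$. ∎

**Lemma B.3 (Growing chain).** Let $\rho>1$. There is $\Gamma\ge2$, depending only on $\rho$, such that the chain with $h=1$ and
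$$
\alpha_k=\Gamma^k(v_k-u_k),\quad\beta_k=\Gamma^ku_k\quad(k\le K),\qquad\alpha_n=\Gamma^nu_n
$$
is $\rho$-hiding with $\delta=1$.

*Proof.* For $j\le K$, the $j$-th term of $S_k$ is $\Gamma^{2j}\bigl[(T_{j+1}-\lambda_j)^2+\lambda_j^2\bigr]$. Since $T_j=(T_{j+1}-\lambda_j)+2\lambda_j$, Cauchy–Schwarz shows that this term is at least $\Gamma^{2j}T_j^2/5$. The same lower bound holds for $j=n$.

Fix $k\le K$, and write $\lambda=\lambda_k$ and $T=T_{k+1}$. Keeping the first two terms of $S_k$ gives
$$
\Gamma^{-2k}S_k\ge2\lambda^2-2\lambda T+\Gamma^2T^2/5.
$$
The right side of (8), divided by $\Gamma^{2k}$, is at most $2\lambda^2+6\lambda T+3T^2$. It therefore suffices that
$$
2(\rho^2-1)\lambda^2-(2\rho^2+6)\lambda T+(\rho^2\Gamma^2/5-3)T^2\ge0.
$$
As $\rho>1$, this quadratic form is positive semidefinite for large $\Gamma$. ∎

## C Proofs of the remaining theorems

### C.1 Proof of Theorem 3.1

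Use the growing chain and the objective
$$
f(x)=\tfrac12(x^0-1)^2+\tfrac12\|x^V\|^2.
$$
A point (9) has $x^0=T_1$ and $\langle x,v_k\rangle=\Gamma^k\lambda_k$ for $1\le k\le K$. So $f$ vanishes on $\mathcal X$ exactly at $x_\star=a_n$.

We have $\nabla f(0)=-e$ and $\langle e,x_\star\rangle=1$, so $t=1$ is Type-I admissible. Also $\|x_\star\|^2=\sum_{i=0}^n\Gamma^{2i}\le2\Gamma^{2n}$. This proves (i).

For $1\le k\le K$ and $x\in C_k$,
$$
\langle x,x_\star\rangle=\sum_{i=0}^{k-1}\Gamma^{2i}-\Gamma^{2k}\le0.
$$
Hence $\langle x,x_\star\rangle\le0$ on $\mathcal X_K$. Equivalently, $\|x-x_\star\|^2\ge\|x_\star\|^2+\|x\|^2$ on $\mathcal X_K$. Lemma B.1 gives (ii). ∎

### C.2 Proof of Theorem 3.3

**Step 1: The smooth upper bound.** By Lemma A.1, $\mathrm{FW}(f,x_0,R,K)$ has error at most
$$
\frac{2L}{K}\min\{4\rho^2R^2,D^2\}.
$$
This is $O(L\sigma_K^2)$ if $D^2$ attains the minimum in (4), or if $K<2816\rho^2$. In the remaining case, run Algorithm 1 with $N=\lfloor K/(2816\rho^2)\rfloor\ge K/(5632\rho^2)$. Theorem 3.2 gives error $O(\rho^4LR^2/K^2)$, and $1/K\le2/(K+\rho^2)$.

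**Step 2: The Lipschitz upper bound.** If $\sigma_K\ge R$, return $x_0$. Otherwise we smooth $f$, as Thekumparampil et al. (2020) do for projection oracles. The Moreau envelope
$$
\tilde f(x)=\min_w\Bigl\{f(w)+\frac G{2\sigma_K}\|w-x\|^2\Bigr\}
$$
is convex and $(G/\sigma_K)$-smooth, and satisfies $f-G\sigma_K/2\le\tilde f\le f$. Put
$$
F=\tilde f+\frac{G\sigma_K}{2R^2}\|\cdot-x_0\|^2.
$$
Then $F$ is $(2G/\sigma_K)$-smooth, and
$$
F(x_\star)\le f_\star+\frac{G\sigma_K}2,\qquad
F(x)\ge f(x)-\frac{G\sigma_K}2+\frac{G\sigma_K}{2R^2}\|x-x_0\|^2.
$$
So the minimizer of $F$ over $\mathcal X$ lies within $\min\{\sqrt2R,D\}$ of $x_0$. Step 1, applied to $F$, gives a feasible $\hat x$ with $F(\hat x)-\min_{\mathcal X}F=O(G\sigma_K)$. The two displayed inequalities then give $f(\hat x)-f_\star=O(G\sigma_K)$.

**Step 3: The hard set.** Use the uniform chain with
$$
h=\frac R4,\qquad\eta^2=\frac{R^2}{32(2K+s)},\qquad\omega^2=2s\eta^2,\qquad\delta\le\frac R4.
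$$
The quantity $s^2\eta^2$ is continuous in $s$ and vanishes at $s=0$. At $s=\rho^2/2<s_\rho$, it is at least $\rho^4R^2/(256(K+\rho^2))$. We can therefore choose $s\in(0,\rho^2/2]$ with
$$
s^2\eta^2=K\sigma_K^2/256\le D^2/256.
$$
Then $\|a_n\|^2=h^2+4K\eta^2+\omega^2=R^2/8$. Every point of $\mathcal X$ has squared norm at most $R^2/8+s^2\eta^2+\delta^2\le D^2/4$, so the diameter is at most $D$.

For $x\in\mathcal X_K$, equation (12) and Cauchy–Schwarz give
$$
x^0=hT_1,\qquad\|x^V\|^2\ge s^2\eta^2\sum_{k=1}^K\lambda_k^2\ge\frac{T_1^2\sigma_K^2}{256}.\tag{13}
$$

**Step 4: The objectives.** Put $E=L\sigma_K^2/512$ and define
$$
f_1(x)=\frac L2\|x^V\|^2+2E\Bigl(1-\frac{x^0}h\Bigr),\qquad
f_2(x)=\frac G{\sqrt2}\bigl(\|x^V\|+h-x^0\bigr).
$$
Both are convex and independent of the bases. The function $f_1$ is $L$-smooth, and $f_2$ is $G$-Lipschitz. Both are nonnegative on $\mathcal X$ and vanish at $a_n$, so Assumption 3.1 holds. By (13), every $x\in\mathcal X_K$ satisfies
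$$
f_1(x)\ge E(T_1^2-2T_1+2)\ge E
$$
and
$$
f_2(x)\ge\frac G{\sqrt2}\Bigl(T_1\frac{\sigma_K}{16}+(1-T_1)\frac R4\Bigr)\ge\frac G{23}\min\{R,\sigma_K\}.
$$
Errors are nonnegative, so Lemma B.1 with $\zeta\to0$ proves both lower bounds. ∎

### C.3 Proof of Theorem 3.4

**Step 1: Restarts.** Take $N=\lceil8\sqrt\kappa\rceil$. By Theorem 3.2, a run with distance bound $R'$ ends with error at most $\mu R'^2/4$. By strong convexity, its output has squared distance at most $R'^2/2$ from $x_\star$. Restarting $O(\log(\mu R^2/\varepsilon))$ times proves (i).

**Step 2: The hard problem.** If $s_\rho\sqrt\kappa=1$, the inequality in (ii) is trivial. Otherwise choose $s<s_\rho$ with $\tau:=s\sqrt\kappa>1$. Use the uniform chain with
$$
h^2=\omega^2=2\tau\eta^2=R^2/2.
$$
This is allowed in Lemma B.2 because $\tau\ge s$. Take
$$
f(x)=\frac\mu2(x^0-2h)^2+\frac\mu2\|x^U\|^2+\frac L2\|x^V\|^2.
$$
By orthogonality, setting every $\xi_j=0$ in (9) does not increase $f$. For such points, (12) gives
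$$
\begin{aligned}
\frac2\mu f(x)&=h^2(T_1-2)^2+\eta^2\sum_{k=1}^K\bigl[(T_k+T_{k+1})^2+\tau^2(T_k-T_{k+1})^2\bigr]+\omega^2T_n^2\\
&=h^2\bigl[(T_1-2)^2+T_1^2\bigr]+\eta^2\sum_{k=1}^K\bigl[(\tau+1)T_{k+1}-(\tau-1)T_k\bigr]^2.
\end{aligned}
$$
The second line completes the square in each summand and telescopes the cross terms. The minimizer therefore has $T_k=\theta^{k-1}$, where $\theta=(\tau-1)/(\tau+1)$. Since $x_\star^0=h$,
$$
\|x_\star\|^2\le\frac2\mu f_\star=2h^2=R^2.
$$

**Step 3: The error.** We have $\langle x_\star,u_n\rangle=\omega\theta^K$, while $\mathcal X_K$ is orthogonal to $u_n$. Hence every $x\in\mathcal X_K$ satisfies
$$
f(x)-f_\star\ge\frac\mu2\|x-x_\star\|^2\ge\frac{\mu R^2}4\theta^{2K}.
$$
Applying Lemma B.1, and then letting $\zeta\to0$ and $s\uparrow s_\rho$, proves the inequality in (ii).

Finally, suppose $\rho^2\sqrt\kappa\ge2$ and put $\tau=s_\rho\sqrt\kappa\ge2$. Then $\log\frac{\tau+1}{\tau-1}\le\frac2{\tau-1}\le\frac4\tau$. Reaching error $\varepsilon\le\mu R^2/8$ therefore requires
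$$
K\ge\frac\tau8\log\frac{\mu R^2}{4\varepsilon}\ge\frac{\rho^2\sqrt\kappa}{24}\log\frac{\mu R^2}\varepsilon.\qquad∎
$$
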